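\documentclass[10pt,journal]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\begin{document}
\title{Distributed Sobolev Interpolation: A Disproof of the Weighted Finiteness Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fefferman, Israel and Luli asked whether the $p$th power of the $L^{m,p}(\R^n)$ trace seminorm on $N$ points is comparable to a weighted sum of $p$th powers of trace seminorms on subsets of bounded size. Such a sum is the penalty that arises in collaborative kernel regression, where agents must agree only on the examples they share. We show that the answer is negative for all $m,n\ge2$ and all $1<p<\infty$ with $mp>n$. With subsets of size $k$, every monotone formula in the local seminorms errs by a factor of at least $cN/k$. The one exception is $m=n=2$, $p\le2$, where our bound is smaller but still polynomial. For $p>n$ the growth in $N$ is optimal. We also show that the formula becomes true, with unit weights, once the agents share $O(N)$ additional unlabeled points.
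\end{abstract}

\section{Introduction}
The roughness of a function $f$ on a finite set $E\subset\R^n$ can be measured by $\|f\|_E$, the least $L^p$ norm of the $m$th derivatives of an interpolant. This quantity is the regularizer in spline regression and the central object in Whitney's extension problem for Sobolev spaces. In both subjects one would like to assemble it from small pieces of the data.

For kernel regression, Predd, Kulkarni and Poor \cite{PKP} proposed a way to do so. Each agent receives a subset $S_l\subset E$, its own function, and a share $\lambda_l$ of the regularization. The functions are required to agree only at shared examples. Minimizing over them leaves the penalty
\begin{equation}\label{pen}
\sum_{l=1}^L\lambda_l\|f\|_{S_l}^p ,
\end{equation}
with $p=2$ in their setting.

The same expression appears in extension theory. Fefferman, Israel and Luli \cite[Sec.~1]{FIL} put forward, as an optimistic conjecture, that for $p>n$ every set of $N$ points admits $L\le CN$ subsets of size at most $C$, and weights independent of $f$, for which (\ref{pen}) is comparable to $\|f\|_E^p$. We call this the \emph{weighted finiteness conjecture}. It amounts to a question about collaboration: can agents of bounded size reproduce the centralized penalty up to a constant factor?

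We show that they cannot when $m,n\ge2$, however many agents there are. The conclusion extends to all $p>n/m$, and so includes the Hilbert space case. The viewpoint of \cite{PKP} also supplies a remedy. There, the relaxation is exact when the examples shared by neighbors determine their functions. Here, it is accurate up to constants when shared points stably determine the polynomials that the seminorm ignores. We arrange this with $O(N)$ unlabeled points.

\subsection{Related Work}
For $C^m$ norms, the trace norm is comparable to a maximum over subsets of bounded size \cite{Fef}, and $O(N)$ subsets suffice; see \cite[Thm.~5]{FIL}. This is the model for the conjecture. For Sobolev spaces, formulas of the conjectured type are known when $n=1$ or $m=1$; see \cite{ShvLine,ShvJets} and their references. Our lower bound covers every other pair $(m,n)$.

A different question in \cite{FIL} replaces the terms of (\ref{pen}) by $|\xi_l(f)|^p$, where each linear functional $\xi_l$ involves boundedly many values. Shvartsman \cite{Shv} answered it positively for $m=n=2<p$, and \cite{DFRS} treats collinear sets for $p<2$. These results do not yield (\ref{pen}), because a small set may carry unwanted functionals along with the wanted one. The recent preprint \cite{Planar} returns to the questions of \cite{FIL} in the plane. We do not use it, and we claim no priority over it for $m=n=2$.

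The closest negative result we build on is \cite{FIL2}, which rules out Sobolev extension \emph{operators} of bounded depth. From it we take the idea of placing the data very near an algebraic curve. Its conclusion does not restrict formulas for the seminorm, as \cite{Shv} illustrates.

Our positive result uses Whitney's partition of unity and two tools from computational geometry: linear-size decompositions of point sets \cite{CK}, and quadtree refinement with isolated clusters treated separately \cite{BEG}. Clusters play a similar role in \cite{FIL}.

\subsection{Organization}
Section II collects notation and standard estimates. Section III sets up the model, proves the lower bound, constructs the ensemble with unlabeled points, and uses it to show that the lower bound is sharp. Section IV lists what remains open.

\section{Preliminaries}
\subsection{Sobolev Traces}
Fix $m,n\ge2$ and $1<p<\infty$ with
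\[
s:=m-n/p>0 .
\]
We write $\lesssim$ and $\approx$ for inequalities with constants depending only on $m,n,p$. Distances are in the maximum norm. A cube $Q$ has center $c_Q$ and side $\delta_Q$, and $aQ$ is its concentric dilate. Put $B=[-4,4]^n$.

The space $L^{m,p}(\R^n)$ consists of the continuous functions $F$ with $\|F\|:=\|\nabla^mF\|_{L^p}<\infty$. For a finite set $S$ and a function $f$ defined at least on $S$, let
\[
\|f\|_S=\inf\{\|F\|:F=f\text{ on }S\}.
\]
This seminorm increases with $S$. It vanishes on $\cP$, the space of polynomials of degree at most $m-1$.

\subsection{Three Estimates}
Let $\Omega$ be a bounded connected Lipschitz domain. By the Poincar\'e inequality, each $F$ has a $P\in\cP$ with
\begin{equation}\label{poinc}
\|F-P\|_{W^{m,p}(\Omega)}\le C_\Omega\|\nabla^mF\|_{L^p(\Omega)} .
\end{equation}
By Sobolev embedding \cite{AF}, the left side controls the H\"older norm of $F-P$ with exponent $\theta:=\min(s,1)/2$. After scaling, on any cube $Q$ we obtain a $P\in\cP$ with
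\begin{equation}\label{local}
\sup_Q|F-P|\lesssim\delta_Q^{\,s}\|\nabla^mF\|_{L^p(Q)} .
\end{equation}

Second, if the points of $S$ are $\eta$-separated, then interpolation by disjoint bumps gives
\begin{equation}\label{bump}
\|v\|_S^p\lesssim\eta^{-sp}\sum_{x\in S}|v(x)|^p .
\end{equation}

Third, let $w$ be a univariate polynomial of degree $r\ge1$ with leading coefficient $\pm1$, and let $M\ge4r$. At least half of the points $1/M,2/M,\dots,1$ are at distance at least $1/(8r)$ from every root of $w$. Hence
\begin{equation}\label{monic}
\sum_{j=1}^M|w(j/M)|^p\ge\tfrac12(8r)^{-rp}M .
\end{equation}

\subsection{Counting Cubes}
Let $E\subset\R^n$ be finite and let $\Lambda=10^4$. Call a dyadic cube $Q$ \emph{branching} if two points of $E$ lie within $\Lambda\delta_Q$ of $c_Q$ and are at least $\delta_Q/\Lambda$ apart. The following count is standard; compare \cite{CK}.

\begin{lem}\label{count}
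There are at most $C\,\#E$ branching cubes.
\end{lem}
\begin{IEEEproof}
Let $E_j=E$ for all sufficiently negative $j$, and let $E_{j+1}$ be a maximal $2^{j+1}$-separated subset of $E_j$. Every point of $E$ is within $2^{j+1}$ of $E_j$. Fix an integer $J$ with $2^J\ge64\Lambda^2$.

For branching $Q$, choose $j$ with $2^{j+3}\le\delta_Q/\Lambda<2^{j+4}$. Then $E_j$ has two distinct points within $2\Lambda\delta_Q$ of $c_Q$. Their distance is less than $2^{j+J}$, so one of them is absent from $E_{j+J}$. Charge $Q$ to that point. A point leaves the sequence $(E_j)$ at most once. It is therefore charged at no more than $J$ scales, and by boundedly many cubes at each.
\end{IEEEproof}

\section{Distributed Sobolev Interpolation}
\subsection{The Model}
Following \cite{PKP}, we call a family of sets $S_1,\dots,S_L$ an \emph{ensemble}. Agent $l$ holds a function $F_l$, and is coupled to the others only by the constraint $F_l=f$ on $S_l$. The infimum of $\sum_l\lambda_l\|F_l\|^p$ under these constraints is (\ref{pen}).

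\begin{defn}
The \emph{distortion} $\Delta_k(E)$ is the infimum of the numbers $A$ for which there are weights $\lambda_S\ge0$ with
\[
A^{-1}\|f\|_E^p\le\sum_{S\subset E,\ \#S\le k}\lambda_S\|f\|_S^p\le\|f\|_E^p
\]
for all $f:E\to\R$. Let $\Delta_k(N)=\sup_{\#E\le N}\Delta_k(E)$.
\end{defn}

The conjecture would imply that $\Delta_k(N)$ is bounded in $N$ for some $k$. Note that the definition places no limit on the number of agents.

\subsection{A Lower Bound}
Define
\[
D_N=\begin{cases}
N/\log N& \text{if } m=n=2,\ p=2,\\
N^{p-1}& \text{if } m=n=2,\ p<2,\\
N&\text{otherwise.}
\end{cases}
\]

\begin{thm}\label{main}
For every $N\ge N_0(m,n,p)$ there are a set $E\subset\R^n$ of at most $N$ points and functions $f,g:E\to\R$ such that $\|f\|_E=\|g\|_E=1$ and
\begin{equation}\label{two}
\|f\|_S^p\le C\,\frac{\#S}{D_N}\,\|g\|_S^p\qquad\text{for all }S\subset E .
\end{equation}
Here $C$ depends only on $m,n,p$.
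\end{thm}

Thus $f$ and $g$ are equally rough, yet every small agent finds $f$ far smoother than $g$. No monotone way of combining the agents' reports can correct this.

\begin{cor}\label{cor}
We have $\Delta_k(N)\gtrsim D_N/k$, so the weighted finiteness conjecture is false. More generally, on the set $E$ of Theorem~\ref{main}, let $\Phi(z)$ be any nondecreasing function of the numbers $\|z\|_S$, $\#S\le k$. If $A^{-1}\|z\|_E^p\le\Phi(z)\le\|z\|_E^p$ for all $z$, then $A\gtrsim D_N/k$.
\end{cor}
\begin{IEEEproof}
Let $z=(D_N/Ck)^{1/p}f$. By (\ref{two}), $\|z\|_S\le\|g\|_S$ whenever $\#S\le k$. Hence $A^{-1}D_N/(Ck)\le\Phi(z)\le\Phi(g)\le1$.
\end{IEEEproof}

We prove Theorem~\ref{main} here for $(m,n)\ne(2,2)$, and treat the remaining case in the next subsection. The data lie on the first coordinate axis, whose points we write as $(t,0)$, and on a nearby curve $\Gamma$. For $0<h\le1$, set
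\[
\begin{array}{lll}
\Gamma(t)=(t,h,ht,0,\dots,0),&a=0&\text{if }n\ge3,\\
\Gamma(t)=(t,ht^2),&a=m-1&\text{if }n=2 .
\end{array}
\]
Let $r=m+a$. We need two properties.
\begin{itemize}
\item[(i)] For $P\in\cP$, the polynomial $P(\Gamma(t))$ has degree less than $r$.
\item[(ii)] For each univariate $q$ of degree less than $m$, some $P\in\cP$ vanishes on the axis and satisfies $P(\Gamma(t))=t^aq(t)$.
\end{itemize}
Property (i) is immediate. For (ii) with $n\ge3$, use $x_1^jx_2/h$ for $0\le j\le m-2$, and $x_1^{m-2}x_3/h$. For $n=2$ we have $m\ge3$, so the required exponents $j$ satisfy $2\le j\le2m-2$. The monomial $t^j$ then comes from $(x_2/h)^{\lfloor j/2\rfloor}x_1^{\,j\bmod2}$, which vanishes on the axis and has degree $\lceil j/2\rceil\le m-1$.

Let $M=\lfloor N/(m+1)\rfloor$, $y_j=j/M$, and $0<\eta\le1/(4mM)$. Put $E=E_0\cup E_1$, where
\begin{align*}
E_0&=\{(y_j,0):1\le j\le M\},\\
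E_1&=\{\Gamma(y_j+i\eta):1\le j\le M,\ 1\le i\le m\}.
\end{align*}
This set is $\eta$-separated and lies in $B$. Let $u=x_1^r$ on $E_1$ and $u=0$ on $E_0$.

\begin{lem}\label{glob}
If $Mh^{\theta p}\le\eta^{sp}$, then $\|u\|_E^p\gtrsim M\eta^{-sp}$.
\end{lem}
\begin{IEEEproof}
Let $F=u$ on $E$. Take $P$ from (\ref{poinc}) on $B$, and put $H=F-P$. Set $w_1(t)=t^r-P(\Gamma(t))$ and
\[
w(y)=-P(y,0)+\sum_{i=1}^m(-1)^i\binom mi w_1(y+i\eta).
\]
By (i), $w$ has degree $r$ and leading coefficient $-1$. Since $F=u$ on $E$,
\[
w(y_j)=H(y_j,0)+\sum_{i=1}^m(-1)^i\binom mi H(\Gamma(y_j+i\eta)).
\]
Replacing each point $\Gamma(t)$ by $(t,0)$ changes the right side by $O(h^\theta\|F\|)$. The result is an $m$th difference along the axis, which annihilates $\cP$. Its nodes lie in a cube $Q_j$ of side $m\eta$, and these cubes are disjoint. By (\ref{local}),
\[
|w(y_j)|\lesssim\eta^s\|\nabla^mF\|_{L^p(Q_j)}+h^\theta\|F\| .
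\]
Summing $p$th powers and using (\ref{monic}) gives $M\lesssim(\eta^{sp}+Mh^{\theta p})\|F\|^p$.
\end{IEEEproof}

\begin{lem}\label{loc}
There is $\eta_0=\eta_0(N,m,n,p)>0$ with the following property. For $\eta\le\eta_0$ and any $0<h\le1$, there is a function $g$ with $\|g\|_E\lesssim1$ and
\[
\|u\|_S^p\lesssim\#S\cdot\eta^{-sp}\|g\|_S^p\qquad\text{for all }S\subset E .
\]
\end{lem}
\begin{IEEEproof}
For $Y\subset\{y_1,\dots,y_M\}$, let $e(Y)$ be the minimum of $\max_Y|\omega|$ over monic polynomials $\omega$ of degree $m$, with $e(\emptyset)=0$. Fix a minimizer $\omega_Y$. Choose $0<\varepsilon\le1$ so that $(r+1)\varepsilon\le e(Y)/2$ whenever $e(Y)>0$. None of these choices involves $\eta$ or $h$. We take
\[
g(x)=x_1^m+\varepsilon\sum_{i=0}^rc_ix_1^i,\qquad c\in[-1,1]^{r+1}.
\]
Multiplying by a fixed cutoff shows that $\|g\|_E\lesssim1$.

Given $S\subset E$, let $Y$ be the set of first coordinates of $S\cap E_0$. Suppose $G=g$ on $S$. Applying (\ref{local}) on $B$ and restricting to the axis gives $e(Y)\le C\|G\|+(r+1)\varepsilon$. By the choice of $\varepsilon$,
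\begin{equation}\label{eY}
e(Y)\lesssim\|g\|_S .
\end{equation}

Next let $\sigma_S=\max_{i\le r}\|x_1^i\|_S$ and $\kappa=\varepsilon2^{-N-1}$. We claim that $c$ can be chosen so that
\begin{equation}\label{gen}
\|g\|_S\ge\kappa\sigma_S\qquad\text{for all }S\subset E .
\end{equation}
Draw $c$ uniformly at random. Fix $S$ with $\sigma_S>0$, and an index $i$ attaining $\sigma_S$. With the other coordinates fixed, two values of $c_i$ violating (\ref{gen}) differ by less than $2\kappa/\varepsilon$, by the triangle inequality. So $S$ violates (\ref{gen}) with probability at most $\kappa/\varepsilon$. There are at most $2^N$ sets $S$, and the claim follows.

Now put $v(x)=x_1^a\omega_Y(x_1)$. By (ii) with $q=t^m-\omega_Y$, the function $u-v\mathbf 1_{E_1}$ is the restriction of a member of $\cP$. Therefore
\begin{align*}
\|u\|_S&\le\|v\|_S+\|v\mathbf 1_{E_0}\|_S\\
&\le K_N\sigma_S+C(\#S)^{1/p}\eta^{-s}e(Y).
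\end{align*}
Here we used (\ref{bump}), and $K_N$ is the largest $\ell^1$ norm of the coefficients of any $\omega_Y$. Choose $\eta_0$ so that $K_N/\kappa\le\eta_0^{-s}$. The lemma then follows from (\ref{eY}) and (\ref{gen}).
\end{IEEEproof}

To finish, choose $\eta$ as in Lemma~\ref{loc}, then $h$ as in Lemma~\ref{glob}, and then $g$. Taking $S=E$ shows that $\|g\|_E>0$. Since $\|g\|_E\lesssim1$ and $M\approx N$, the functions $u/\|u\|_E$ and $g/\|g\|_E$ satisfy (\ref{two}).

\subsection{The Planar Second-Order Setting}
Let $m=n=2$, so that $s=2-2/p$. Property (ii) is no longer available, and we use an arithmetic offset instead. Put $M=\lfloor N/2\rfloor$ and $\eta=1/M$, and choose $h>0$ with $Mh^{\theta p}\le\eta^{sp}$. Let $E$ consist of the two rows
\[
E_0=\{(j\eta,0)\}_{j=1}^M,\qquad E_1=\{((j+\tfrac14)\eta,h)\}_{j=1}^M .
\]
Let $u=x_1$ on $E_1$, $u=0$ on $E_0$, and $g=x_1^2$. Again $\|g\|_E\lesssim1$.

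We first bound $\|u\|_E$ from below. Let $F=u$ on $E$, and let $H=F-P$ as in Lemma~\ref{glob}. For $1\le j<M$,
\begin{multline*}
H((j+\tfrac14)\eta,h)-\tfrac34H(j\eta,0)-\tfrac14H((j+1)\eta,0)\\
=(j+\tfrac14)\eta-h\,\partial_2P .
\end{multline*}
Whatever the constant $\partial_2P$ is, the $p$th powers of the right sides sum to at least $cM$. Once the first point is moved to the axis, the left side annihilates affine functions. It is therefore $O(\eta^s\|\nabla^2F\|_{L^p(Q_j)}+h^\theta\|F\|)$, where $Q_j=[j\eta,(j+1)\eta]\times[0,\eta]$. Hence
\begin{equation}\label{pglob}
\|u\|_E^p\gtrsim M\eta^{-sp}.
\end{equation}

Let $b=1$ if $p>2$, $b=(\log M)^{1/2}$ if $p=2$, and $b=M^{2/p-1}$ if $p<2$. For $x,x'\in B$ with $|x-x'|\ge\eta$,
\begin{equation}\label{lip}
|H(x)-H(x')|\lesssim b\,|x-x'|\,\|H\|_{W^{2,p}(B)} .
\end{equation}
For $p\ne2$ this is Sobolev embedding. For $p=2$, extend $H$ to the plane and apply Cauchy--Schwarz to its Fourier integral, using
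\[
\int_{\R^2}\frac{\min(\delta|\xi|,1)^2}{(1+|\xi|^2)^2}\,d\xi\lesssim\delta^2\log(2+1/\delta).
\]
We claim that every $S\subset E$ satisfies
\begin{equation}\label{ploc}
\|u\|_S\lesssim(\#S)^{1/p}\,b\,\eta^{-s}\|g\|_S .
\end{equation}

Suppose first that $S$ meets one of the rows in a number of points other than two. Then the first coordinates of those points lie within $Cb\|g\|_S$ of a single number $t_0$. This is trivial for at most one point. Otherwise take any three coordinates $t,t',t''$ from that row, let $G=g$ on $S$, and take $P$ from (\ref{poinc}) for $G$. The numbers $t+t'-\partial_1P$ and $t+t''-\partial_1P$ are difference quotients of $G-P$. So (\ref{lip}) gives $|t'-t''|\lesssim b\|G\|$, as asserted.

If the row is $E_1$, subtract $t_0x_2/h$ from $u$. If it is $E_0$, subtract $x_1-t_0(1-x_2/h)$. What remains equals $\pm(x_1-t_0)$ on that row and vanishes on the other. Now (\ref{bump}) gives (\ref{ploc}).

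Suppose instead that $S$ has exactly two points in each row. Let $\nu(z)$ be the slope of $z$ along the upper pair minus its slope along the lower pair. The kernel of $\nu$ is $\cP|_S$, so $\|\cdot\|_S$ is a multiple of $|\nu|$. We have $\nu(u)=1$, while the offset gives $\nu(g)\in(\mathbb Z+\frac12)\eta$. Thus $\|u\|_S\le2M\|g\|_S$. Since $b\,\eta^{-s}\ge M$, (\ref{ploc}) holds here too.

Finally, $M/b^p\approx D_N$. After normalization, (\ref{pglob}) and (\ref{ploc}) give (\ref{two}). This completes the proof of Theorem~\ref{main}.

\subsection{Sharing Unlabeled Points}
In the sets above, some polynomials are almost zero on all of the data, so no shared examples can determine them stably. We now let neighboring agents share a few extra points that do. This is a local version of the public database in \cite[Example~1]{PKP}.

\begin{thm}\label{steiner}
Every set $E\subset\R^n$ of $N\ge2$ points is contained in a set $E'=S_1\cup\dots\cup S_L$ such that $L\le CN$, each $S_l$ has at most $C$ points, each point lies in at most $C$ of the $S_l$, and
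\begin{equation}\label{equiv}
\|z\|_{E'}^p\approx\sum_{l=1}^L\|z\|_{S_l}^p\qquad\text{for all }z:E'\to\R .
\end{equation}
\end{thm}
\begin{IEEEproof}
\emph{Cubes.} Let $d(y)$ be the distance from $y$ to its second nearest point of $E$. This function is $1$-Lipschitz and bounded away from zero. The maximal dyadic cubes with $100\,\delta_Q\le\inf_Qd$ partition $\R^n$; from now on, ``cube'' means one of these. By the definition and by maximality,
\begin{equation}\label{size}
95\,\delta_Q\le d\le207\,\delta_Q\qquad\text{on }11Q .
\end{equation}
Hence the sets $11Q$ have bounded overlap. Each of them meets boundedly many cubes and contains at most one point of $E$. Write $Q\sim Q'$ if $3Q$ meets $3Q'$. In that case the sides differ by a factor of at most two, and $Q'\subset11Q$.

\emph{Annuli.} For $K\subset E$ with $\#K\ge2$, fix $x_K\in K$. Let $\rho_K$ be the diameter of $K$, and let $R_K$ be its distance to $E\setminus K$, with $R_E=\infty$. Define the possibly empty sets
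\[
\cA_K(\tau)=\{y:\tau\rho_K<|y-x_K|<R_K/\tau\}.
\]
Let $y\in\cA_K(4)$ and $t=|y-x_K|$. The points of $K$ are at distance between $3t/4$ and $5t/4$ from $y$, and all other points of $E$ are farther than $3t$. Thus $3t/4\le d(y)\le5t/4$, and
\[
K=\{x\in E:|x-y|\le2\,\mathrm{dist}(y,E)\}.
\]
In particular, the sets $\cA_K(4)$ are pairwise disjoint.

Call $Q$ \emph{idle} if $Q\subset\cA_K(16)$ for some $K$, and put $\Omega_Q=\cA_K(8)$. Otherwise call $Q$ \emph{active}, and put $\Omega_Q=11Q$. For an idle cube, (\ref{size}) gives $\delta_Q\le t/76$ at each of its points. So $11Q\subset\Omega_Q$ in both cases.

Every active cube is branching. To see this, let $Q$ be non-branching, and let $K$ consist of the points of $E$ within $\Lambda\delta_Q$ of $c_Q$. Then $\#K\ge2$ by (\ref{size}), and $\rho_K<\delta_Q/\Lambda$. It follows that $94\,\delta_Q<|y-x_K|<208\,\delta_Q$ for $y\in Q$, and that $R_K\ge(\Lambda-208)\delta_Q$. Thus $Q\subset\cA_K(16)$. By Lemma~\ref{count}, there are at most $CN$ active cubes.

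\emph{The ensemble.} Divide each active $Q$ into $m^n$ congruent subcubes, and let $U_Q$ be the grid of their centers. Let $E'$ be the union of $E$ and these grids. To each distinct region $\Omega$ among the $\Omega_Q$, assign an agent holding $S_\Omega=E'\cap\Omega$.

These sets have bounded size. This is clear for $\Omega=11Q$. An annulus $\cA_K(8)$ contains no point of $E$. An active cube that meets it is connected and not contained in $\cA_K(16)$, so it meets $\cA_K(8)\setminus\cA_K(16)$. At such a point $\delta_Q\approx t$, and $t\approx\rho_K$ or $t\approx R_K$. Only boundedly many cubes qualify. The regions cover $\R^n$ with bounded overlap, so at most $CN$ of the sets $S_\Omega$ are nonempty.

\emph{From global to local.} Let $G=z$ on $E'$. For $\Omega=11Q$, (\ref{poinc}) and extension from a cube give $\|z\|_{S_\Omega}\lesssim\|\nabla^mG\|_{L^p(11Q)}$.

For $\Omega=\cA_K(8)$, consider the shell $4\rho_K<|y-x_K|<8\rho_K$. It has a fixed shape, and it is connected because $n\ge2$. Take $P$ from the rescaled form of (\ref{poinc}) on this shell. Replace $G$ by $P+\chi\cdot(G-P)$, where the cutoff $\chi$ rises from $0$ to $1$ across the shell. If $R_K<\infty$, do the same on $R_K/8<|y-x_K|<R_K/4$ with a falling cutoff. The new function agrees with $G$ on $\Omega$ and is a polynomial on each component of the complement of $\cA_K(4)$. Hence
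\[
\|z\|_{S_\Omega}\lesssim\|\nabla^mG\|_{L^p(\cA_K(4))}.
\]
Summing over all regions gives $\sum_\Omega\|z\|_{S_\Omega}^p\lesssim\|G\|^p$.

\emph{From local to global.} Let $F_\Omega=z$ on $S_\Omega$, with $F_\Omega=0$ if $S_\Omega$ is empty, and write $F_Q=F_{\Omega_Q}$. Take a partition of unity $(\phi_Q)$ with $\phi_Q$ supported in $3Q$ and $|\nabla^i\phi_Q|\lesssim\delta_Q^{-i}$ for $i\le m$. Then $F=\sum_Q\phi_QF_Q$ equals $z$ on $E'$.

Let $Q\sim Q'$ and $H=F_{Q'}-F_Q$. Both cubes lie in $\Omega_Q\cap\Omega_{Q'}$. If both are idle, the two regions coincide and $H=0$. Otherwise the two agents share $U_Q$ or $U_{Q'}$, and $H$ vanishes on that grid. The values of a member of $\cP$ on the grid control it on $11Q$. So (\ref{poinc}) and (\ref{local}) give
\[
\sum_{i=0}^m\delta_Q^{\,i-m}\|\nabla^iH\|_{L^p(11Q)}\lesssim\|\nabla^mH\|_{L^p(11Q)} .
\]
On $Q$ we have $F=F_Q+\sum_{Q'\sim Q}\phi_{Q'}(F_{Q'}-F_Q)$. By the Leibniz rule and bounded overlap,
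\[
\|F\|^p\lesssim\sum_Q\sum_{Q'\sim Q}\int_{11Q}|\nabla^mF_{Q'}|^p\lesssim\sum_\Omega\|F_\Omega\|^p .
\]
Taking infima proves (\ref{equiv}).
\end{IEEEproof}

In particular, $\|f\|_E^p$ is comparable to the minimum of $\sum_l\|z\|_{S_l}^p$ over all $z$ that extend $f$. The values of $z$ at the added points act as the message variables of \cite{PKP}.

\begin{example}
Take $p=2$ and $2m>n$. Given labels $y_x$, the polyharmonic smoothing spline minimizes
\[
\sum_{x\in E}(F(x)-y_x)^2+\lambda\|F\|^2 .
\]
Suppose that agents hold $k$ labeled examples each. By Corollary~\ref{cor}, on some designs every choice of agents and weights distorts the penalty by a factor of at least $cN/k$, or $cN/(k\log N)$ for thin-plate splines in the plane. With the ensemble of Theorem~\ref{steiner}, minimize instead
\[
\sum_{x\in E}(z_x-y_x)^2+\lambda\sum_l\|F_l\|^2
\]
subject to $F_l=z$ on $S_l$. By (\ref{equiv}), patching the optimal $F_l$ as above gives a function whose centralized objective is within a constant factor of the minimum. The constant does not depend on the design, the labels or $\lambda$.
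\end{example}

\subsection{Sharpness}
We return to the range $p>n$ of the conjecture. Let $[G]$ be the H\"older seminorm of $\nabla^{m-1}G$ with exponent $1-n/p$. Morrey's inequality states that $[G]\lesssim\|G\|$. For $R>0$, put
\[
\|G\|_{(R)}=[G]+\sum_{i<m}R^{\,i-s}\|\nabla^iG\|_{L^\infty}.
\]
We use two published results.

\begin{thm}[\cite{Luli}; see also \cite{FIL2}]\label{luli}
For finite $E$ there is a linear map $T$ such that $Tf=f$ on $E$ and $\|Tf\|_{(1)}\lesssim\|G\|_{(1)}$ whenever $G=f$ on $E$. For each $x\in\R^n$, the functional $f\mapsto Tf(x)$ involves at most $C$ values of $f$.
\end{thm}

\begin{thm}[{\cite[Thm.~1.6]{Shv}}]\label{shv}
Let $m=n=2<p$. For finite $E$ there are at most $C\,\#E$ linear functionals $\xi_l$, each involving at most six values, with $\|f\|_E^p\approx\sum_l|\xi_l(f)|^p$ for all $f$.
\end{thm}

These results and Theorem~\ref{steiner} give the matching upper bounds.

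\begin{thm}\label{sharp}
Let $p>n$ and $N\ge N_0$. There is $k_0=k_0(m,n,p)$ such that
\[
N/k\lesssim\Delta_k(N)\lesssim N\qquad\text{for }k\ge k_0 .
\]
If $m=n=2$, then $\Delta_k(N)\approx N/k$ for all $6\le k\le N$.
\end{thm}
\begin{IEEEproof}
The lower bounds are Corollary~\ref{cor}. For the upper bound, we first note that
\begin{equation}\label{small}
\|G\|_S\le C^{\#S}[G]\qquad\text{for finite }S .
\end{equation}
Indeed, start with the Taylor polynomial of $G$ at one point of $S$, and add the other points in turn. Suppose $F$ matches $G$ to order $m-1$ at the earlier points, and the next point $x$ is at distance $\rho$ from them. Then $|\nabla^i(G-F)(x)|\lesssim\rho^{s-i}([G]+\|F\|)$ for $i<m$. Add to $F$ the Taylor polynomial of $G-F$ at $x$, cut off at radius $\rho/2$. This correction has seminorm $O([G]+\|F\|)$, which proves (\ref{small}).

Let $E'$ and $S_1,\dots,S_L$ come from Theorem~\ref{steiner}. By dilation, Theorem~\ref{luli} holds for $\|\cdot\|_{(R)}$ with the same constants; call the operator $T_R$. The restriction of $T_Rf$ to $S_l$ depends only on the values of $f$ on a set $V_l\subset E$ of at most $k_0$ points. There are finitely many possible families $(V_l)$, so one family works along a sequence $R\to\infty$.

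Let $G_l\in L^{m,p}$ equal $f$ on $V_l$. Put $G_{l,R}=\chi(\cdot/R)G_l$, where $\chi$ is a fixed cutoff equal to $1$ near the origin. Since $s>m-1$, Taylor's theorem gives $\limsup_R\|G_{l,R}\|_{(R)}\lesssim[G_l]\lesssim\|G_l\|$. For large $R$ in our sequence, $T_Rf=T_R(G_{l,R}|_E)$ on $S_l$. By (\ref{equiv}), (\ref{small}) and Theorem~\ref{luli},
\[
\|f\|_E^p\le\|T_Rf\|_{E'}^p\lesssim\sum_l\|T_Rf\|_{S_l}^p\lesssim\sum_l\|G_{l,R}\|_{(R)}^p .
\]
Let $R\to\infty$ and take the infimum over the $G_l$. We obtain
\[
\|f\|_E^p\lesssim\sum_{l=1}^L\|f\|_{V_l}^p\le L\|f\|_E^p .
\]
So the weights $1/L$ have distortion $O(N)$.

For $m=n=2$, split the functionals of Theorem~\ref{shv} into $O(N/k)$ groups of at most $\lfloor k/6\rfloor$ members. Let $V$ be the set of points involved in one group, so that $\#V\le k$. Applying Theorem~\ref{shv} to the restriction to $E$ of any interpolant of $f|_V$ shows that the sum of $|\xi_l(f)|^p$ over the group is $O(\|f\|_V^p)$. Hence $\|f\|_E^p\lesssim\sum_V\|f\|_V^p$, and equal weights have distortion $O(N/k)$.
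\end{IEEEproof}

\section{Discussion}
Theorems \ref{main} and \ref{sharp} settle the conjecture of \cite{FIL} for all $m,n\ge2$. They also measure its failure: for $p>n$ and any fixed $k\ge k_0$, the worst distortion has order exactly $N$. By Theorem~\ref{steiner}, each bad set lies inside a set of comparable size on which the formula holds. The property is therefore not inherited by subsets.

Theorem~\ref{main} is consistent with Theorem~\ref{shv}. A local seminorm responds to every functional supported on the agent's points, whereas $\xi_l$ selects one of them. In the planar example, a set that detects the normal derivative also responds to the smooth function $x_1^2$, and this limits the total weight that such sets can receive.

Two quantitative questions remain. We have determined the joint dependence on $N$ and $k$ only for $m=n=2<p$. We have also proved no upper bound on $\Delta_k(N)$ for $p\le n$. In particular, we do not know whether the smaller rates $N/\log N$ and $N^{p-1}$ in the plane are optimal.

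\begin{thebibliography}{99}
\bibitem{AF} R. A. Adams and J. J. F. Fournier, \emph{Sobolev Spaces}, 2nd ed. Academic Press, 2003.
\bibitem{BEG} M. Bern, D. Eppstein, and J. Gilbert, ``Provably good mesh generation,'' \emph{J. Comput. Syst. Sci.}, vol. 48, 1994.
\bibitem{CK} P. B. Callahan and S. R. Kosaraju, ``A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields,'' \emph{J. ACM}, vol. 42, 1995.
\bibitem{DFRS} M. Drake, C. Fefferman, K. Ren, and A. Skorobogatova, ``Sobolev extension in a simple case,'' \emph{Adv. Nonlinear Stud.}, 2024, doi:10.1515/ans-2023-0132.
\bibitem{Fef} C. Fefferman, ``A sharp form of Whitney's extension theorem,'' \emph{Ann. of Math.}, vol. 161, 2005.
\bibitem{FIL} C. Fefferman, A. Israel, and G. K. Luli, ``Sobolev extension by linear operators,'' \emph{J. Amer. Math. Soc.}, vol. 27, 2014; arXiv:1205.2525.
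\bibitem{FIL2} C. Fefferman, A. Israel, and G. K. Luli, ``The structure of Sobolev extension operators,'' \emph{Rev. Mat. Iberoam.}, vol. 30, pp. 419--429, 2014.
\bibitem{Luli} G. K. Luli, ``$C^{m,\omega}$ extension by bounded-depth linear operators,'' \emph{Adv. Math.}, vol. 224, 2010.
\bibitem{Planar} ``Planar Sobolev extension and trace,'' arXiv:2612.16956, 2026.
\bibitem{PKP} J. B. Predd, S. R. Kulkarni, and H. V. Poor, ``Distributed kernel regression: An algorithm for training collaboratively,'' in \emph{Proc. IEEE Information Theory Workshop}, 2006.
\bibitem{Shv} P. Shvartsman, ``Sobolev $L^2_p$-functions on closed subsets of $\R^2$,'' \emph{Adv. Math.}, vol. 252, 2014; arXiv:1210.0590.
\bibitem{ShvJets} P. Shvartsman, ``Whitney-type extension theorems for jets generated by Sobolev functions,'' \emph{Adv. Math.}, vol. 313, 2017.
\bibitem{ShvLine} P. Shvartsman, ``Sobolev functions on closed subsets of the real line: long version,'' arXiv:1808.01467, 2018.
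\end{thebibliography}
\end{document}
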